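# Optimal switching between two Brownian motions in a convex domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent Brownian motions are run one at a time. The resulting planar process must stay in a compact convex set $D$ and is stopped on $\partial D$, where a continuous payoff is collected. Mandelbaum, Shepp and Vanderbei solved this problem for a rectangle whose faces carry linear or smooth strictly concave payoffs. We treat every compact convex $D$ with nonempty interior and every continuous payoff. On compact convex subsets of the interior, the value function is a bilinear function minus a mixture of quadrant functions whose creases do not cross. A strategy is optimal up to the boundary exactly when its path crosses none of these creases, and we construct such a strategy. Jensen's inequality for quadrant functions alone characterizes the laws on $\partial D$ that randomized switching can produce. For rectangles we obtain one formula for the value, with no smoothness assumption and no division into cases. The description of optimal strategies extends, in local form, to continuous payoffs for stopping in the interior.

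## 1. Introduction

Let $B^1,B^2$ be independent real Brownian motions started from $z=(x,y)$, and let $\mathcal F_s$, $s\in\mathbb R_+^2$, be the usual augmentation of their two-parameter filtration. A *switching strategy* (an optional increasing path in the sense of Walsh [17]) is a process $T=(T_1,T_2)$ with nonnegative nondecreasing components such that

$$T_1(t)+T_2(t)=t,\qquad \{T_1(t)\le s_1,\ T_2(t)\le s_2\}\in\mathcal F_s. \tag{1.1}$$

It produces the switched process

$$X_t=(X_t^1,X_t^2)=\big(B^1_{T_1(t)},B^2_{T_2(t)}\big). \tag{1.2}$$

Fix a compact convex set $D\subset\mathbb R^2$ with nonempty interior $D^\circ$, and a continuous function $f$ on $\partial D$. A *control* is a strategy $T$ together with a finite stopping time $\sigma$ of $(\mathcal F_{T(t)})$ such that $X_t\in D$ for $t\le\sigma$ and $X_\sigma\in\partial D$.

**PROBLEM.** Describe the value function

$$v(z)=\sup_{(T,\sigma)}E_z f(X_\sigma),\qquad z\in D, \tag{1.3}$$

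and the strategies that attain it.

A *face* is a maximal horizontal or vertical segment of $\partial D$. Let $\hat f$ be obtained from $f$ by taking the least concave majorant on each face. It is continuous and has the same value function as $f$, because a control that stops on a face can be prolonged along it until it meets $\{f=\hat f\}$. **We therefore assume that $f$ is concave on each face.** We write $\tau$ for the first hitting time of $\partial D$.

Mandelbaum, Shepp and Vanderbei [8] solved the problem when $D$ is a rectangle and $f$ is, on each face, either linear or $C^2$ and strictly concave. Their method is smooth fit, and their main result (Theorem 7) has four switching curves around an indifference rectangle. Cairoli and Dalang solved the random walk version for arbitrary boundary data [3] and returned to the Brownian problem in [4]. We have not seen the text of [4], and we claim no priority for removing smoothness in a rectangle as such. Vanderbei [16] treated two special classes of payoffs in boxes of higher dimension. Abstract existence theorems for optimal strategies are given in [6] and [10].

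The function $v$ is a minimal biconcave function, and such functions also govern sharp inequalities for martingale transforms [1]. Novikov [11] gave sufficient conditions for minimality, and Stolyarov, Vasyunin and Zatitskii [14] built minimal functions on a strip from foliations by segments. Dobronravov [7] recently proved a general structure theorem for a different class, the minimal functions that are locally concave in all directions.

Our main contribution is a necessary and sufficient description of both $v$ and the optimal strategies, for every convex $D$ and every continuous $f$. It leads to a description of all attainable laws on $\partial D$.

Several ingredients come from elsewhere. Quadrant functions are a standard tool for separately convex hulls of sets; see Tartar [15] and Matoušek and Plecháč [9]. The duality between laminates and Jensen's inequality for *all* test functions is due to Pedregal [12]. Our starting point is the inequality $v_{xxyy}\le0$, which we obtain by comparing $v$ with its Coons interpolant [5]. A related differentiation of a uniformly elliptic Bellman equation underlies the work of Caffarelli, De Silva and Savin [2].

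## 2. The main results

All theorems are proved in Section 3. Rectangles have horizontal and vertical sides. A function is *biconcave* if it is concave in each variable separately, and *bilinear* if it lies in the span of $1,x,y,xy$.

For $h=(p,e)\in\mathbb R^2\times\{-1,1\}^2$, define the *quadrant function*

$$Q_h(x,y)=\big(e_1(x-p_1)\big)^+\big(e_2(y-p_2)\big)^+. \tag{2.1}$$

It is convex in each variable. Its creases in $D^\circ$ are the open segments

$$V_h=\{(p_1,y)\in D^\circ:e_2(y-p_2)>0\},\qquad H_h=\{(x,p_2)\in D^\circ:e_1(x-p_1)>0\},$$

which we call the vertical and horizontal *legs* of $h$. We call $h$ a *hook*, with vertex $p$ and type $e$, if $p\in D$ and at least one leg is nonempty.

The hooks form a locally compact space $\mathcal H$. For compact $K\subset D^\circ$, let $\mathcal H_K$ be the compact set of hooks for which the boundary of $\{Q_h>0\}$ meets $K$. If $K$ is convex and $h\in\mathcal H\setminus\mathcal H_K$, then $Q_h$ is bilinear on $K$.

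A *hook measure* is a nonnegative Radon measure $\pi$ on $\mathcal H$. Its *legs* are the legs of the hooks in its support. It is *noncrossing* if none of its vertical legs meets one of its horizontal legs. It *generates* a continuous function $w$ if, on every compact convex $K\subset D^\circ$ with nonempty interior,

$$w=\ell_K-\int_{\mathcal H_K}Q_h\,\pi(dh),\qquad \ell_K\text{ bilinear}. \tag{2.2}$$

A function on a convex open set whose two pure second derivatives vanish is bilinear. Hence (2.2) is equivalent to the distributional identities

$$-w_{xx}=\int (Q_h)_{xx}\,\pi(dh),\qquad -w_{yy}=\int (Q_h)_{yy}\,\pi(dh)\quad\text{in }D^\circ. \tag{2.3}$$

A path $X$ *crosses* an open vertical segment $\{s\}\times J$ if there are times $t_0<t_1$ such that $X^2\in J$ throughout $[t_0,t_1]$ and $(X^1_{t_0}-s)(X^1_{t_1}-s)<0$. Crossing a horizontal segment is defined symmetrically. A crossing survives small perturbations of the path and of the segment.

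### 2.1. Convex domains

**THEOREM 1.** *Let $D$ be compact and convex with nonempty interior, and let $f$ be continuous on $\partial D$ and concave on each face.*

(i) *The value function is continuous on $D$, equals $f$ on $\partial D$, and is generated by a noncrossing hook measure.*

(ii) *No other function has these three properties.*

(iii) *Let $\pi$ be any noncrossing hook measure generating $v$, and let $z\in D^\circ$. The control $(T,\tau)$ is optimal if and only if, almost surely, $X$ crosses no leg of $\pi$ before $\tau$. Such a strategy exists.*

**REMARKS.** (i) The vertical and horizontal control regions are the unions of the vertical and horizontal legs. Each leg reaches $\partial D$, and $v$ is affine along it. The legs and vertices form a relatively closed subset of $D^\circ$. On its complement $v$ is locally bilinear, so this is a region of indifference.

(ii) The vertices play the role of the switching curves. In a rectangle contained in $D^\circ$, two vertices $p,p'$ of type $e$ cannot satisfy both $e_1(p_1'-p_1)>0$ and $e_2(p_2'-p_2)<0$, since their legs would meet at $(p_1',p_2)$. Thus the vertices in that rectangle lie on at most four monotone curves.

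(iii) Globally there can be infinitely many switching curves. By part (ii) of the theorem, every finite noncrossing $\pi$ gives a value function $-\int Q_h\,d\pi$. In a disc, take a sequence of quadrants that cut off disjoint closed pieces, and put a continuous nested family of hooks in each piece.

(iv) The strategy we construct is simple. Take finitely many vertical legs, run $B^2$ while on them, and run $B^1$ elsewhere. As more legs are added, these strategies converge monotonically to an optimal one.

### 2.2. Exit laws

For general $D$, our proof obtains $\pi$ from $v$ and does not give a closed expression for it in terms of $f$. The next theorem expresses $v$ directly in terms of $f$.

An *orthogonal martingale* is a continuous planar martingale $M$ with $\langle M^1,M^2\rangle=0$. By Knight's theorem [13, Chapter V], its coordinates are time changes of independent Brownian motions. This is what we mean by randomized switching.

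**THEOREM 2.** *Let $\mu$ be a probability measure on $D$ and $\nu$ a probability measure on $\partial D$. There is an orthogonal martingale in $D$ with initial law $\mu$ and terminal law $\nu$ if and only if*

$$\int Q_h\,d\mu\le\int Q_h\,d\nu\qquad\text{for all }h\in\mathbb R^2\times\{-1,1\}^2. \tag{2.4}$$

*For $\mu=\delta_z$, the set $\mathcal E(z)$ of such $\nu$ is the weakly closed convex hull of the laws of $X_\sigma$ under controls started at $z$. In particular,*

$$v(z)=\max_{\nu\in\mathcal E(z)}\int f\,d\nu. \tag{2.5}$$

**EXAMPLE.** The assumption that $\nu$ is carried by $\partial D$ cannot be dropped. In $[-1,1]^2$, let $\mu$ be uniform on the midpoints of the faces. Let $\nu$ give mass $1/2$ to the center and $1/8$ to each corner. Then $8(\nu-\mu)$ is the product of two second differences, so (2.4) holds. But a martingale in the square cannot leave a face.

**EXAMPLE.** The analogue with octant functions fails in $[-1,1]^3$. Let $\mu=\delta_0$. Let $\nu$ give mass $1/8$ to each of $\pm(1,1,1)$, and mass $1/4$ to each of the edge midpoints $(0,1,-1)$, $(-1,0,1)$, $(1,-1,0)$. These measures agree on functions that are affine in each variable. On $\{-1,0,1\}$, every function $(\pm(t-p))^+$ is a nonnegative combination of $1+t$, $1-t$, $t^+$ and $t^-$. Products containing $t^\pm$ vanish at the origin, so all octant inequalities hold.

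Now define $w$ on $\{-1,0,1\}^3$ to be $1$ at those three midpoints, $1/2$ at the origin and the six face centers, and $0$ elsewhere. Its piecewise multiaffine extension is concave in each variable, yet $w(0)=1/2<3/4=\int w\,d\nu$. So $\nu$ is not attainable.

### 2.3. Four concave faces

Let $D=[0,a_1]\times[0,a_2]$. For a corner $c$, let $\gamma_c(d)$ be the value of $f$ at distance $d$ from $c$ along the horizontal face. For $r>f(c)$, let $\xi_c(r)$ be the smallest maximizer of $(\gamma_c(d)-r)/d$ over $0<d\le a_1$. This is where a line drawn from height $r$ above $c$ touches the graph of $f$. Define $\eta_c(r)$ in the same way on the vertical face, and put

$$\Psi_c(z;u)=\int_{f(c)}^{u}\Big(1-\frac{|x-c_1|}{\xi_c(r)}\Big)^+\Big(1-\frac{|y-c_2|}{\eta_c(r)}\Big)^+dr. \tag{2.6}$$

**THEOREM 3.** *If $D$ is a rectangle and $f$ is continuous and concave on each face, then*

$$v(z)=\inf\Big\{\ell(z)-\sum_c\Psi_c\big(z;\ell(c)\big):\ \ell\text{ bilinear},\ \ell\ge f\text{ on }\partial D\Big\}. \tag{2.7}$$

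The infimum is over four numbers, the corner values of $\ell$. For smooth strictly concave data, the points at distances $\xi_c(r),\eta_c(r)$ from $c$ trace the switching curve of [8].

### 2.4. Stopping in the interior

Return to a general convex $D$. Suppose that we may also stop in $D^\circ$ and receive $g$, where $g$ is continuous on $D$ and $g\le f$ on $\partial D$. Let $v_g$ be the new value function, let $\Omega=\{z\in D^\circ:v_g(z)>g(z)\}$, and let $\rho$ be the exit time from $\Omega$.

**THEOREM 4.** *The function $v_g$ is continuous. The set $\Omega$ is covered by the interiors of countably many closed rectangles $R_j\subset\Omega$, on each of which $v_g$ is generated by a hook measure $\pi_j$ of $R_j$. No vertical leg of any $\pi_j$ meets a horizontal leg of any $\pi_k$. For $z\in\Omega$, the control $(T,\rho)$ is optimal if and only if, almost surely, $X$ crosses none of these legs before $\rho$. Such a strategy exists.*

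## 3. Proofs

We first record two standard facts.

**PROPOSITION 5.** (i) *A switched process is an orthogonal martingale with $\langle X^i\rangle=T_i$.*

(ii) *If $M$ is an orthogonal martingale in $D$ and $w$ is continuous and biconcave on $D$, then $w(M)$ is a supermartingale.*

Part (i) follows from [17]; see Proposition 8 and (3.4)–(3.5) in [8]. It shows that $E\tau$ and $E\sigma$ are at most $(\operatorname{diam}D)^2$. For (ii), dilate $w$ about an interior point, mollify, apply Itô's formula and pass to the uniform limit.

The next two lemmas contain the probabilistic part of the argument.

**LEMMA 6.** *Let $w$ be continuous on $D$ and generated by a hook measure $\pi$. Let $M$ be an orthogonal martingale that starts in $D^\circ$ and first hits $\partial D$ at a finite time $\tau$. Then $Ew(M_\tau)=Ew(M_0)$ if and only if, almost surely, $M$ crosses no leg of $\pi$ before $\tau$.*

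**PROOF.** Fix $z_0\in D^\circ$ and put $D_r=z_0+r(D-z_0)$ for $0<r<1$. Let $\tau_r$ be the exit time from $D_r^\circ$. Bilinear functions of the stopped process are martingales, so (2.2) gives

$$Ew(M_0)-Ew(M_{\tau_r})=\int_{\mathcal H}E\big[Q_h(M_{\tau_r})-Q_h(M_0)\big]\,\pi(dh).$$

The integrand is nonnegative and increases with $r$. By monotone convergence,

$$Ew(M_0)-Ew(M_\tau)=\int_{\mathcal H}E\big[Q_h(M_\tau)-Q_h(M_0)\big]\,\pi(dh). \tag{3.1}$$

This integrand is continuous in $h$. Hence the left side vanishes exactly when the integrand vanishes on the support of $\pi$.

Fix $h$, and put $Y=e_1(M^1-p_1)$ and $Z=e_2(M^2-p_2)$. Let $L^Y,L^Z$ be their local times at zero. By Tanaka's formula and orthogonality, the integrand in (3.1) equals

$$\tfrac12E\int_0^\tau Z^+\,dL^Y+\tfrac12E\int_0^\tau Y^+\,dL^Z. \tag{3.2}$$

Almost surely, $L^Y$ is constant on an interval if and only if $Y$ does not take both signs there. For Brownian motion this holds because the support of local time is the zero set and no zero is a local extremum. The general case follows by time change [13, Chapters V and VI].

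Write $V_h=\{p_1\}\times J$. Since $dL^Y$ is carried by $\{Y=0\}$, the first integral in (3.2) vanishes exactly when $dL^Y$ does not charge the relatively open set $\{t<\tau:M_t^2\in J\}$. By the preceding paragraph, this means that $V_h$ is not crossed before $\tau$. The same holds for the second integral and $H_h$.

Finally, crossings survive perturbations of $h$, so it suffices to consider a countable dense subset of the support. ∎

**LEMMA 7.** *Consider a family of bounded open vertical segments and a family of open horizontal segments, such that no member of the first meets a member of the second. From any starting point there is a switching strategy whose path crosses none of them.*

**PROOF.** If there are no vertical segments, run $B^1$ forever. Otherwise choose a sequence $V_1,V_2,\dots$ that is dense in the first family with respect to convergence of endpoints. Put $W_n=V_1\cup\dots\cup V_n$.

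Let $T^n$ run $B^1$ until the switched process $X^n$ is in $W_n$, then run $B^2$ until it leaves $W_n$, and so on. Each completed horizontal stage after the first carries $B^1$ between two distinct points of a fixed finite set. Thus only finitely many stages occur in bounded time. The rule uses only the parts of the two paths already run, so $T^n$ satisfies (1.1).

The path $X^n$ does not cross $V_j=\{s\}\times J$ for $j\le n$. Indeed, at the last time in a crossing interval at which its abscissa is $s$, it would be in $W_n$, and its abscissa would remain $s$ for a further positive time. Nor does it cross a horizontal segment of the second family. At the last visit to that segment in a crossing interval it would be outside $W_n$, and its ordinate would remain constant for a positive time.

Next, $T_1^{n+1}\le T_1^n$. Otherwise, take a time at which this fails, and let $t_0$ be the last earlier time of equality. The two switched processes agree at $t_0$. Just after $t_0$, the slopes of $T_1^{n+1}$ and $T_1^n$ are the indicators that their common position is outside $W_{n+1}$ and outside $W_n$, respectively. The first is at most the second, a contradiction.

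Hence $T^n$ converges to some $T$. The convergence is locally uniform because the components are 1-Lipschitz. Right-continuity of the filtration gives (1.1) for $T$. If the limiting path crossed a segment of either family, it would cross some $V_j$ or a horizontal segment. Then so would $X^n$ for all large $n$, which is impossible. ∎

### 3.1. Convex domains

Call a continuous biconcave function $w$ *minimal* on a closed rectangle $R$ if $w\le\varphi$ for every continuous biconcave $\varphi$ on $R$ that equals $w$ on $\partial R$.

**LEMMA 8.** *Let $w$ be the infimum of the continuous biconcave functions on $D$ that are at least $f$ on $\partial D$. Then $w$ is continuous and biconcave, equals $f$ on $\partial D$, and is minimal on every closed rectangle in $D^\circ$.*

**PROOF.** The function $w$ is biconcave and lies between $\min f$ and $\max f$. It is therefore locally Lipschitz in $D^\circ$.

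Fix $p\in\partial D$ and $\varepsilon>0$. Choose a nonzero $L=n_1(x-p_1)+n_2(y-p_2)$ that is nonnegative on $D$, and put $F=D\cap\{L=0\}$. There is a bilinear $\psi$ with $\psi>f$ on $F$ and $\psi(p)\le f(p)+\varepsilon$. If $n_1n_2=0$, this follows from the concavity of $f$ on $F$, which is a face or a point. Otherwise take

$$\psi=f(p)+\varepsilon-Cn_1n_2(x-p_1)(y-p_2)$$

with $C$ large; on $F$ this equals $f(p)+\varepsilon+Cn_1^2(x-p_1)^2$. By compactness, $\psi+C'L>f$ on $\partial D$ for large $C'$. Hence $w(p)=f(p)$ and $\limsup_{z\to p}w(z)\le f(p)$.

For the reverse bound, let $z_n\to p$ with $z_n\in D^\circ$. Pass to a subsequence along which the horizontal and vertical chords through $z_n$ converge. The point $p$ cannot lie strictly between the endpoints of both limiting chords, since it would then belong to $D^\circ$. Along one of the two sequences of chords, the linear interpolation of $f$ at $z_n$ therefore tends to $f(p)$. This interpolation is a lower bound for $w(z_n)$. Thus $w$ is continuous.

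Finally, let $\varphi$ be a competitor on $R\subset D^\circ$. The function equal to $\min(w,\varphi+\varepsilon)$ on $R$ and to $w$ elsewhere coincides with $w$ near $\partial R$. It is therefore continuous and biconcave on $D$, and so it is at least $w$. Let $\varepsilon\downarrow0$. ∎

**LEMMA 9.** *A function $w$ that is minimal on every closed rectangle in $D^\circ$ is generated by a noncrossing hook measure.*

**PROOF.** The distributions $a=-w_{xx}$ and $b=-w_{yy}$ are nonnegative Radon measures on $D^\circ$.

*Step 1: convexity of the second derivatives.* On a rectangle $R\subset D^\circ$, let $P_1$ denote linear interpolation in $x$ between the vertical sides. Let $P_2$ denote linear interpolation in $y$ between the horizontal sides. The Coons interpolant $P_1w+P_2w-P_1P_2w$ equals $w$ on $\partial R$. Its first two terms are biconcave and its third is bilinear. Minimality gives

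$$(I-P_1)(I-P_2)w\le0. \tag{3.3}$$

Let $y_1=\theta y_0+(1-\theta)y_2$ with $0<\theta<1$. Applying (3.3) to all rectangles between heights $y_0$ and $y_2$ shows that

$$w(\cdot,y_1)-\theta w(\cdot,y_0)-(1-\theta)w(\cdot,y_2)$$

is convex where it is defined. The measures $a_y=-\partial_{xx}w(\cdot,y)$ on the open horizontal chords therefore satisfy

$$a_{y_1}\le\theta a_{y_0}+(1-\theta)a_{y_2} \tag{3.4}$$

on their common domain.

Choose a finite measure $\lambda$ on $\mathbb R$ such that $a_y\ll\lambda$ for all rational $y$, and let $k(s,y)$ be the densities. By (3.4), for $\lambda$-almost every $s$, the function $k(s,\cdot)$ is finite, nonnegative and convex on the rational points of the open vertical chord at $s$. Extend it continuously to that chord, and put $k=0$ for the exceptional $s$.

The measures $a_y$ depend vaguely continuously on $y$. Locally, $k(s,y)\le k(s,y_0)+k(s,y_2)$ for rational $y_0<y<y_2$. Dominated convergence therefore gives $a_y=k(\cdot,y)\lambda$ for all $y$. Consequently

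$$a=k(s,y)\,\lambda(ds)\,dy,\qquad m:=-w_{xxyy}=\lambda(ds)\,k''(s,dy), \tag{3.5}$$

where primes refer to $y$. In particular, $m$ is a nonnegative Radon measure on $D^\circ$.

*Step 2: decomposition along chords.* Fix $s$, write $(l,u)$ for the chord, and suppress $s$. Let $k'$ be the right derivative and let $k_*=\inf k\ge0$. Define nonnegative measures $\kappa^+$ on $[l,u)$ and $\kappa^-$ on $(l,u]$ by

$$\kappa^+([l,y])=k'(y)^++\frac{k_*}{u-l},\qquad \kappa^-((y,u])=k'(y)^-+\frac{k_*}{u-l}.$$

They depend measurably on $s$, and $\kappa^++\kappa^-=k''$ on $(l,u)$. Since $k(y)-k_*=\int_l^y(k')^++\int_y^u(k')^-$, we have

$$k(y)=\int(y-t)^+\kappa^+(dt)+\int(t-y)^+\kappa^-(dt). \tag{3.6}$$

Put $\alpha^\pm=\lambda(ds)\kappa_s^\pm(dt)$. These are measures on $D$, and $\alpha^++\alpha^-=m$ on $D^\circ$. Exchanging the coordinates gives measures $\beta^\pm$ that represent $b$ in the same way. They satisfy $\beta^++\beta^-=m$ on $D^\circ$, with the *same* $m$, because $a_{yy}=b_{xx}$.

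*Step 3: joining the legs.* On $D^\circ$ write $\alpha^\pm=A^\pm m$ and $\beta^\pm=C^\pm m$, where $A^++A^-=C^++C^-=1$. For vertices in $D^\circ$ define

$$\pi(dp,e)=C^{e_1}(p)A^{e_2}(p)\,m(dp).$$

At a point $p\in\partial D$, at least one of the two horizontal rays misses $D^\circ$. Let $e_1(p)$ be its direction, choosing $+1$ if both do. Add to $\pi$ the images of $\alpha^\pm|_{\partial D}$ under $p\mapsto(p,(e_1(p),\pm1))$. These hooks have a full chord as vertical leg and no horizontal leg. Treat $\beta^\pm|_{\partial D}$ symmetrically.

Since $(Q_h)_{xx}=\delta_{p_1}(dx)\,(e_2(y-p_2))^+dy$, formulas (3.5) and (3.6) give the first identity in (2.3). The second follows in the same way.

To see that $\pi$ is Radon, suppose that $V_{h_0}\neq\emptyset$. Take a nonnegative $\chi\in C_c(D^\circ)$ that is positive at some point of $V_{h_0}$. The function $h\mapsto\int\chi\,d(Q_h)_{xx}$ is continuous and positive at $h_0$, and its $\pi$-integral is $\int\chi\,da<\infty$. So $\pi$ is finite near $h_0$. Hooks with a horizontal leg are handled with $b$.

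*Step 4: the legs do not meet.* Suppose that $q\in V_h\cap H_{h'}$, with $h,h'$ in the support of $\pi$. Take a small closed square $R=I_1\times I_2\subset D^\circ$ centered at $q$.

For all hooks sufficiently near $h$, the abscissa of the vertex is interior to $I_1$, and the weight $(e_2(y-p_2))^+$ is bounded below on $I_2$ by a positive constant. These hooks have positive mass. Hence there is a nonzero finite measure $\theta_1$ on the interior of $I_1$ such that $a\ge\theta_1(dx)\,dy$ on $R$. Likewise $b\ge dx\,\theta_2(dy)$ for a nonzero finite measure $\theta_2$ on the interior of $I_2$.

Let $G_i$ vanish at the ends of $I_i$ and satisfy $-G_i''=\theta_i$. It is positive inside $I_i$. Choose $\varepsilon>0$ with $\varepsilon G_1,\varepsilon G_2\le1$, and put $\varphi=w-\varepsilon G_1(x)G_2(y)$. Then

$$\varphi_{xx}=-a+\varepsilon G_2(y)\,\theta_1(dx)\,dy\le0,$$

and similarly $\varphi_{yy}\le0$. But $\varphi=w$ on $\partial R$ and $\varphi(q)<w(q)$, contrary to minimality. ∎

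**PROOF OF THEOREM 1.** By Lemmas 8 and 9, some function has the three properties in (i). Let $w$ be any such function, with noncrossing hook measure $\pi$. It is biconcave, so $v\le w$ by Proposition 5. Equality on $\partial D$ follows by stopping at once.

For $z\in D^\circ$, Lemma 7 gives a strategy that crosses no leg of $\pi$. By Lemma 6, it satisfies $E_zf(X_\tau)=w(z)$. Thus $w=v$, which proves (i) and (ii). Lemma 6 now gives the equivalence in (iii). ∎

### 3.2. Exit laws

**PROOF OF THEOREM 2.** Necessity follows from Proposition 5(ii), applied to $-Q_h$.

Assume (2.4). Dividing $Q_h$ by $|p_2|$ and sending $p_2$ to infinity, with $p_1$ outside the projection of $D$, gives the inequality for both $x$ and $-x$. The same holds for $\pm y$. For suitable distant vertices, $Q_h$ equals $\pm xy$ plus an affine function on $D$. Hence $\mu$ and $\nu$ agree on bilinear functions.

Let $f$ be any continuous payoff, not necessarily concave on the faces. Its value function $v$ equals $\hat f\ge f$ on $\partial D$. Fix $z_0\in D^\circ$ and $0<r<1$. By Theorem 1, the function $z\mapsto v(z_0+r(z-z_0))$ is, on all of $D$, a bilinear function minus an integral of quadrant functions against a finite measure. Apply (2.4) and let $r\uparrow1$ to obtain

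$$\int f\,d\nu\le\int v\,d\nu\le\int v\,d\mu. \tag{3.7}$$

For $\mu=\delta_z$, the Hahn–Banach theorem and (3.7) place $\nu$ in the closed convex hull of the laws of $X_\sigma$. The opposite inclusion follows from necessity. This also proves (2.5).

For general $\mu$, let $\mathcal C$ be the convex hull of all pairs $(\delta_z,\text{law of }X_\sigma)$ arising from controls. If $(\mu,\nu)$ were outside its weak closure, there would be continuous functions $f$ and $\varphi$ with

$$\int f\,d\nu-\int\varphi\,d\mu>\sup_D(v-\varphi)\ge\int(v-\varphi)\,d\mu.$$

This contradicts (3.7).

Choose pairs in $\mathcal C$ converging to $(\mu,\nu)$. Each is realized by selecting one of finitely many controls at random at time zero. This gives orthogonal martingales $M^n$ in $D$ with 1-Lipschitz brackets, constant after times $\sigma_n$ with $E\sigma_n\le(\operatorname{diam}D)^2$. The laws of $(M^n,\sigma_n)$ are therefore tight.

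In a subsequential limit $(M,\sigma)$, the bounded continuous processes $M^1$, $M^2$ and $M^1M^2$ are martingales in the filtration of $M$. Moreover, $M$ is constant after $\sigma<\infty$, and $M_0$ and $M_\sigma$ have laws $\mu$ and $\nu$. ∎

### 3.3. Four concave faces

**PROOF OF THEOREM 3.** Since $v$ is the envelope of Lemma 8, both sides of (2.7) commute with rescaling the coordinates and with adding a bilinear function. So let $D=[0,1]^2$, and let $f$ vanish at the corners. Write $\Phi_\ell(z)$ for the expression minimized in (2.7). We label faces and corners by compass directions.

In Steps 1 and 2 we assume that $f$ is *regular*: on each open face it is $C^1$ and strictly concave, with infinite slopes at the ends. Each $\xi_c$ and $\eta_c$ is then an increasing homeomorphism from $(0,\infty)$ onto $(0,1)$.

*Step 1: $\Phi_\ell\ge v$.* Put $\gamma=f(\cdot,0)$ and $\xi=\xi_{SW}$. Let $L_r$ be the tangent to $\gamma$ with $L_r(0)=r$. Its slope is $\max_d(\gamma(d)-r)/d$, whose derivative in $r$ is $-1/\xi(r)$. Thus $\partial_rL_r(x)=1-x/\xi(r)$. Integration gives

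$$\Psi_{SW}((x,0);u)=\big(L_u(x)-\gamma(x)\big)\mathbf 1_{\{x\le\xi(u)\}}. \tag{3.8}$$

The analogous identity holds for each corner and each face through it. Also, $\Psi_c$ vanishes on the two faces that do not contain $c$.

Let $\ell\ge f$, with values $u,u'$ at the southwest and southeast corners. On the south face $L_u\le\ell$, so $\Psi_{SW}\le\ell-\gamma$ there. Similarly $\Psi_{SE}\le\ell-\gamma$. Suppose that both terms are positive at $(x,0)$, and let $r,r'$ be the heights at $0,1$ of the tangent at $x$. Directly from (2.6),

$$\Psi_{SW}+\Psi_{SE}\le(u-r)(1-x)+(u'-r')x=\ell(x,0)-\gamma(x).$$

Hence $\Phi_\ell\ge f$ on this face, and likewise on the others. Since $\Phi_\ell$ is continuous and biconcave, $\Phi_\ell\ge v$.

*Step 2: equality for some $\ell$.* The three cases below are those of [8]. The points at distances $\xi_c(r),\eta_c(r)$ from $c$ form the graph $C_c$ of a homeomorphism $\phi_c$ of $(0,1)$. It is increasing for $c=SW,NE$ and decreasing for the other corners. A point lies on $C_c$ exactly when the tangents to $f$ at its projections on the two faces through $c$ have the same height at $c$.

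Let $p\in C_c$ have parameter $u$, and let $R_c$ be the rectangle with opposite corners $c$ and $p$. The function $-\Psi_c(\cdot;u)$ vanishes outside $R_c$. It is generated by the hooks whose quadrants contain $c$ and whose vertices lie on $C_c\cap R_c$, with mass $dr/(\xi_c\eta_c)$. These quadrants are nested, so the measure is noncrossing.

A sum of such measures is noncrossing whenever the rectangles have disjoint interiors. Indeed, near a point where a vertical leg from one rectangle met a horizontal leg from another, the two rectangles would share a quadrant.

Let $x_W,x_E$ be the abscissas of $C_{SW}\cap C_{NW}$ and $C_{SE}\cap C_{NE}$. Let $(x_S,y_S)=C_{SW}\cap C_{SE}$, and let $y_N$ be the ordinate of $C_{NW}\cap C_{NE}$.

*Case 1: $x_W\le x_E$.* Let $\ell_s$ be the bilinear function tangent to $f$ on the south and north faces at abscissa $s$. Its western corner values increase with $s$, and its eastern ones decrease. The function $\ell_{x_W}$ is tangent to $f$ on the west face, and $\ell_{x_E}$ on the east face. Hence $\ell_s\ge f$ for $s\in[x_W,x_E]$.

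Let $s(x)$ be the point of this interval nearest to $x$, and put $U(z)=\ell_{s(x)}(z)$. This function is affine in $y$ and concave in $x$. It is generated by hooks whose only legs are full vertical chords with abscissas in $[x_W,x_E]$. Set

$$w=U-\sum_{c=SW,NW}\Psi_c(\cdot;\ell_{x_W}(c))-\sum_{c=SE,NE}\Psi_c(\cdot;\ell_{x_E}(c)).$$

By (3.8), $w=f$ on $\partial D$. The four rectangles have disjoint interiors, and their horizontal legs lie in $\{x<x_W\}\cup\{x>x_E\}$. Theorem 1(ii) gives $w=v$.

In $\Phi_{\ell_s}$, the western terms vanish for $x\ge s$ and the eastern terms for $x\le s$. Therefore $v(z)=\Phi_{\ell_{s(x)}}(z)$.

*Case 2: $y_S\le y_N$.* Exchange the coordinates in Case 1.

*Case 3: $x_E<x_W$ and $y_N<y_S$.* The maps $n_W=\phi_{NW}^{-1}\circ\phi_{SW}$ and $n_E=\phi_{NE}^{-1}\circ\phi_{SE}$ are decreasing, with fixed points $x_W$ and $x_E$. On $[x_E,x_W]$ we have $n_W\ge x_W>x_E\ge n_E$. On the other hand, $n_W(x_S)<n_E(x_S)$, because $y_S>y_N$. So there is an $s$ strictly between $x_S$ and this interval with $n_W(s)=n_E(s)=:n$.

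Put $t=\phi_{SW}(s)$ and $t'=\phi_{SE}(s)$. If $x_W<s<x_S$, then $n<s$ and $t<t'$. If $x_S<s<x_E$, then $n>s$ and $t>t'$. In either event the rectangles

$$[0,s]\times[0,t],\qquad[s,1]\times[0,t'],\qquad[n,1]\times[t',1],\qquad[0,n]\times[t,1]$$

have disjoint interiors, and each has its inner corner on the corresponding curve $C_c$. The tangents to $f$ at $(s,0)$, $(1,t')$, $(n,1)$ and $(0,t)$ therefore agree at the corners of $D$. They are the boundary values of a bilinear $\ell\ge f$. By (3.8), $\Phi_\ell=f$ on $\partial D$, and Theorem 1(ii) gives $\Phi_\ell=v$.

*Step 3: general data.* Choose regular $f_n$, zero at the corners, with $\varepsilon_n=\sup|f_n-f|\to0$. For example, on each face add $n^{-1}\sqrt{d(1-d)}$ to the $n$th Bernstein polynomial. The value functions satisfy $|v_n-v|\le\varepsilon_n$.

Fix $z$. Let $\Delta_c(r)$ be $(1-|x-c_1|)(1-|y-c_2|)$ minus the integrand in (2.6), and define $\Delta_c^n$ likewise for $f_n$. Then $0\le\Delta_c\le1$ and

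$$\Phi_\ell(z)=\sum_c\int_0^{\ell(c)}\Delta_c(r)\,dr. \tag{3.9}$$

Each maximizer $d$ in the definition of $\xi_c(r)$ gives a subgradient $-1/d$ of the convex function $r\mapsto\max_d(\gamma_c(d)-r)/d$. Thus the maximizer is unique for all but countably many $r$. For those $r$ the maximizers for $f_n$ converge to it, since they stay away from zero and $f_n\to f$ uniformly. The same applies to $\eta_c$. Hence $\Delta_c^n\to\Delta_c$ almost everywhere.

If $\ell\ge f$, apply Step 1 to $f_n$ and $\ell+\varepsilon_n$. Bounded convergence gives $v(z)\le\Phi_\ell(z)$.

For the reverse inequality, note that for regular data (3.8) and $L_u(x)\ge u(1-x)$ imply

$$\int_0^\infty\big[(1-x)-(1-x/\xi(r))^+\big]\,dr\le\gamma(x).$$

Using this in both coordinates gives $\int_0^\infty\Delta_c^n\le2\max f_n$. By Fatou's lemma, $\Delta_c$ is integrable. Let $\ell_n$ attain (2.7) for $f_n$ at $z$, as in Step 2. Then $\ell_n+\varepsilon_n\ge f$, and (3.9) gives

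$$\Phi_{\ell_n+\varepsilon_n}(z)\le v_n(z)+4\varepsilon_n+\sum_c\int_0^\infty(\Delta_c-\Delta_c^n)^+dr.$$

The right side tends to $v(z)$ by dominated convergence. ∎

### 3.4. Stopping in the interior

**PROOF OF THEOREM 4.** Define $w$ as in Lemma 8, but require the competing functions also to dominate $g$ on $D$. The barrier $\psi+C'L$ dominates $g$ for large $C'$, since $\psi>f\ge g$ on $F$. The same proof therefore shows that $w$ is continuous, biconcave and equal to $f$ on $\partial D$. By Proposition 5, $v_g\le w$. Until equality is proved, define $\Omega$ and $\rho$ using $w$.

Cover $\Omega$ by the interiors of countably many closed rectangles $R_j\subset\Omega$ with $\min_{R_j}w>\max_{R_j}g$. On a rectangle $R\subset R_j$, a biconcave function equal to $w$ on $\partial R$ is at least $\min_{\partial R}w$, and so it exceeds $g$. The pasting argument of Lemma 8 shows that $w$ is minimal on $R$.

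Lemma 9, applied in $R_j$, now gives $\pi_j$. Step 4 of that lemma uses only minimality and the two lower bounds for $a$ and $b$ near $q$. It therefore also excludes a meeting between a vertical leg of $\pi_j$ and a horizontal leg of $\pi_k$.

Let $T$ be any strategy started at $z\in\Omega$. Write the bounded continuous supermartingale $w(X_{t\wedge\rho})$ as a martingale minus a continuous increasing process $A$. For rational $q\ge0$, on the event $\{q<\rho,\ X_q\in R_j^\circ\}$, let $\rho_{q,j}$ be the next hitting time of $\partial R_j$.

Apply Lemma 6 in $R_j$ to $X_{q+\cdot}$, conditioned on this event. It shows that $A$ is almost surely constant on $[q,\rho_{q,j})$ if and only if, almost surely, no leg of $\pi_j$ is crossed during that interval. These countably many intervals cover $[0,\rho)$. Also, any crossing of a leg of $\pi_j$ contains a shorter crossing that stays in $R_j^\circ$. Hence $E_zw(X_\rho)=w(z)$ if and only if, almost surely, no leg is crossed before $\rho$.

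Lemma 7 supplies a strategy with this property. The payoff for stopping at $\rho$ is $w(X_\rho)$. Thus $v_g=w$, and the theorem follows. ∎
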